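# Exact Gibbs Sampling with Mixed Scans

Claude

*Autonomous unpublished manuscript*

## Abstract

Dobrushin-optimized Gibbs samplers (DoGS) choose the order of updates so as to reduce an upper bound on bias, and the best order for that bound is deterministic. We show that, for some targets, the bias itself can be removed by a *mixed scan*: a random sequence of ordinary Gibbs updates with dependent indices, tuned to the target and drawn before sampling begins. Consider $p$-variable Ising models on connected bounded-degree graphs, with small couplings of comparable size and fields bounded away from zero and infinity. Such a model has a finite mixed scan that is exact from every starting state if and only if it is frustrated, and the worst-case length of the shortest one is $\Theta(p^2)$. For almost all parameters, no deterministic scan is exact. On a zero-field antiferromagnetic chain of triangles, at any fixed temperature, $O(p)$ updates give an exact sample. On disjoint antiferromagnetic triangles with weak couplings, $5p$ updates suffice, while every scan in the class searched by DoGS needs $\Omega(p\log(p/\epsilon))$ updates to reach error $\epsilon$.

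## 1 Introduction

A Gibbs sampler [GG84] approximates a multivariate distribution by redrawing one variable at a time from its conditional law. After finitely many updates its output is normally biased, by an amount that depends on the *scan*, the rule that selects the variables.

Mitliagkas and Mackey [MM17] turned the choice of scan into a finite-budget optimization problem. They describe a scan by probability vectors $q_1,\dots,q_T$, from which the indices are drawn independently. They bound its bias by a computable quantity, the *Dobrushin variation*, and their DoGS algorithm reduces that bound. The bound is affine in each $q_t$, so randomization never improves its minimum. When the total influence is bounded below one, it certifies error $\epsilon$ after $O(p\log(p/\epsilon))$ updates.

In this work, we ask how much more can be gained by changing only the scan. We keep the single-site updates, the fixed budget and the arbitrary starting state, and the scan still never looks at the state. Our one extension is to let the indices depend on each other, as they do when one sweeps in a random order. The biases of different update sequences can then cancel exactly. We prove three things.

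1. On disjoint weakly coupled antiferromagnetic triangles, no scan with independent indices improves on the order $p\log(p/\epsilon)$, even in true total variation. Yet a random number of sweeps of each triangle, at most five, is exact.
2. For almost every Ising model on a connected graph, an exact mixed scan exists precisely when some update sequence gives some variable a negative autocorrelation. For bounded degree, small comparable couplings and fields bounded away from zero and infinity, existence is equivalent to frustration. In that case $O(p^2)$ updates always suffice and are sometimes necessary.
3. On an antiferromagnetic chain of triangles, an exact scan of length $O(p)$ exists at every fixed temperature.

These results concern the number of Gibbs updates. The scans in the first and third are built from ingredients of bounded size. The second is an existence result, and we give no efficient algorithm for finding its scan.

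Section 2 defines mixed scans, and Section 3 separates them from the scans of [MM17]. Section 4 characterizes exactness and reviews earlier work. Section 5 gives the construction of linear length, and Section 6 lists open questions. All proofs are in Appendix A.

**Notation** We write $[p]=\{1,\dots,p\}$, $\mathbf 1$ for the all-ones vector and $e_i$ for a standard basis vector. Inner products, norms and adjoints of functions and operators are taken in $L^2(\pi)$. The symbol $x_i$ also denotes the $i$-th coordinate function. For $S\subseteq[p]$, $E_S$ is conditional expectation given $X_S$, and $\Pi=E_\emptyset$.

## 2 Gibbs sampling and mixed scans

Our targets are Ising models on a graph $G$ with vertex set $[p]$:
$$\pi(x)\propto\exp\Big(\sum_{ij\in G}\theta_{ij}x_ix_j+\sum_i\theta_ix_i\Big),\qquad x\in\{-1,1\}^p .$$
The $\theta_{ij}$ are the *couplings* and the $\theta_i$ are the *fields*. A model is *frustrated* if the couplings along some cycle have a negative product.

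### 2.1 Mixed scans

The Gibbs update of variable $i$ has kernel $P_i=E_{[p]\setminus\{i\}}$. A deterministic scan is a *word* $w=(i_1,\dots,i_T)$, with kernel $P_w=P_{i_1}\cdots P_{i_T}$.

**Definition 1 (Mixed scan).** A *mixed scan of length $T$* is a probability distribution on words of length at most $T$. Its kernel is $K=\mathbb E[P_w]$, and its *error* is $\max_x\|K(x,\cdot)-\pi\|_{TV}$. It is *exact* if $K=\Pi$. A *product scan* is a mixed scan whose indices $i_1,\dots,i_T$ are independent.

The scans of [MM17] are the product scans, which include all deterministic scans. Exactness refers to the output law averaged over the word, so a fresh word must be drawn for each sample. An exact scan has length at least $p$, since it must be able to move from $x$ to $-x$.

We identify a mixed scan with its kernel. Mixed scans are closed under products (lengths add), convex combinations and adjoints (reverse each word).

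### 2.2 Dobrushin variation

The influence $C_{ij}$ is the largest total variation change in the conditional law of $X_i$ caused by changing $X_j$ alone. In an Ising model, $C_{ij}\le\tanh|\theta_{ij}|$. Given an entrywise bound $\bar C\ge C$ and weights $d\ge0$, the Dobrushin variation of the product scan $i_t\sim q_t$ is
$$\mathcal V=d^\top B(q_T)\cdots B(q_1)\mathbf 1,\qquad B(q)=I-\operatorname{diag}(q)(I-\bar C).$$
By [MM17, Thm. 8], $\mathcal V$ bounds the error when $d=\mathbf 1$, and the error in the marginal of $X_i$ when $d=e_i$. Averaging over words extends the definition and the bound to mixed scans. The minimum of $\mathcal V$ is still attained by a single word.

## 3 Separating mixed scans from product scans

Our first example shows that the guarantee of [MM17] has the best possible order among product scans, and that independence of the indices is what prevents further progress.

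**Theorem 2 (Five sweeps beat every product scan).** *Let $G$ consist of $p/3$ disjoint triangles, with zero fields and all couplings equal to $-\beta<0$. Suppose that $c=\frac12\tanh2\beta\le1/9$.*

*(a) There is an exact mixed scan of length $5p$.*

*(b) For all large $p$ and all $0<\epsilon\le1/2$, every product scan with error at most $\epsilon$ has length $\Omega(p\log(p/\epsilon))$. The constants depend only on $\beta$.*

The scan in (a) is explicit. Put $b=3c^2-c^3$ and
$$g(z)=z\,(z+c^3)\,\big(z^3+(c^3-b^2)z+bc^3\big).\tag{1}$$
Independently for each triangle, run a number of systematic sweeps with probability generating function $g(z)/g(1)$.

The bound in (b) is matched by the systematic scan, and hence by DoGS initialized with it. The usual monotonicity argument does not apply to a frustrated triangle. The proof in Appendix A.1 instead uses the fact that the *adjugates* of the update matrices are nonnegative. This property is preserved by products of scans but can be destroyed by mixtures.

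## 4 Removing bias with frustration

### 4.1 Characterizing exactness

For a chain started from $\pi$ and run with the word $w$, the covariance between the initial and final values of variable $i$ is
$$r_i(w)=\operatorname{Cov}_\pi(x_i,P_wx_i).$$
An exact scan must make $r_i(w)$ average to zero. Generically, the possibility of cancelling this one number is enough to cancel the bias of every function from every starting state.

**Theorem 3 (Negative autocorrelation characterizes exactness).** *Let $G$ be connected, with $p\ge2$. For Lebesgue-almost every choice of couplings and fields:*

*(a) no deterministic scan is exact;*

*(b) an exact mixed scan exists if and only if $r_i(w)<0$ for some variable $i$ and word $w$.*

At high temperature, the criterion can be read from the signs of the couplings. Let $\mathcal M(A,\beta)$ be the class of Ising models on connected graphs with $p\ge2$ and maximum degree at most $A$ such that, for every edge and vertex,
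$$\beta/A\le|\theta_{ij}|\le\beta,\qquad 1/A\le|\theta_i|\le A.$$

**Theorem 4 (Frustration characterizes exactness at high temperature).** *For each $A\ge3$ there is $\beta_0>0$ such that the following hold for $0<\beta\le\beta_0$, with constants depending only on $A$ and $\beta$.*

*(a) No unfrustrated model in $\mathcal M(A,\beta)$ has an exact mixed scan.*

*(b) Every frustrated model in $\mathcal M(A,\beta)$ has an exact mixed scan of length $O(p^2)$.*

*(c) For every large $p$, there is a frustrated model in $\mathcal M(A,\beta)$ whose exact mixed scans all have length $\Omega(p^2)$.*

For example, a ferromagnetic square grid in this class has no exact scan. Reversing the sign of one coupling produces a model that has one, although the influence bound $\tanh|\theta_{ij}|$ is unchanged.

The proof, in Appendices A.2 and A.3, first transports an arbitrary function to a single variable by Gibbs updates. A trip around the frustrated cycle then reverses the sign of that variable's contribution. Together these operations produce biases that lie in no common open half-space, so some mixture of them vanishes.

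### 4.2 Related Work

The closest idea we know is the *blind stopping rule* of Lovász and Winkler [LW95], which runs one Markov chain for an independent random number of steps. They observe that a finite rule of this kind is exact when the chain has no positive eigenvalue other than $1$. Theorem 2(a) applies their observation to the sweep of a triangle. Theorems 3–5 use mixtures of noncommuting words and assume nothing about the signs of the eigenvalues of a sweep. Angel and Holroyd [AH18] study exact shuffling by state-independent lazy swaps. Coupling from the past [PW96] is also exact, but it inspects the simulated states and generally has unbounded running time.

Hayes and Sinclair [HS07] prove that the uniform random scan needs $\Omega(p\log p)$ updates on bounded-degree graphs. Blanca and Zhang [BZ23] prove a lower bound of that order for a particular systematic scan of the ferromagnetic Ising model. Blanca and Rafid [BR26] obtain $O(p\log p)$ upper bounds for every sweep order under entropy tensorization, with bounded degrees and marginals. Comparisons of systematic and random scans [HDMR16, GM24, Kwo26] and designs of selection probabilities [LC06, Pow26] concern approximate convergence. We know of no earlier characterization of the Ising models that admit exact scans.

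Section 5 draws on over-relaxation [Adl81], on the correspondence between Gibbs sampling and Gauss–Seidel iteration [GS89], and on the fermionic description of Glauber dynamics on a path [Fel71]. We prove the forms that we need.

## 5 Exact scans of linear length

The hard instance in Theorem 4(c) has a single frustrated cycle, far from most variables. When frustration is available everywhere, the cost can be much smaller.

The *triangle chain* has $p=3n+1$ vertices, the path edges $\{i,i+1\}$, and the chords $\{3k+1,3k+3\}$ for $0\le k<n$. All fields are zero and all couplings equal $-\beta<0$. The graph is connected and has maximum degree three.

**Theorem 5 (Exact sampling in linearly many updates).** *For every $\beta>0$ there are $C_\beta$ and $n_0$ such that the triangle chain with $n\ge n_0$ has an exact mixed scan of length $C_\beta p$. For all but countably many $\beta$, it has no exact deterministic scan of any length.*

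The proof in Appendix A.4 uses the triangles to simulate slightly over-relaxed updates on a sparse subset of the variables. A bounded number of suitably relaxed sweeps then samples that subset exactly.

The next result, proved in Appendix A.5, compares this with the best guarantee available from Dobrushin variation. It includes the single-marginal task emphasized in [MM17].

**Proposition 6 (Comparison with Dobrushin variation).** *Consider the triangle chain with $\beta\le1/6$ and $n\ge n_0$, and let $0<\epsilon\le1/2$. The following hold with constants depending only on $\beta$.*

*(a) For any scan and any $\bar C\ge C$, the bound $\mathcal V\le\epsilon$ requires length $\Omega(p\log(p/\epsilon))$ when $d=\mathbf 1$, and $\Omega(\min\{p^2,\log^2(1/\epsilon)\})$ when $d=e_1$.*

*(b) A mixed scan of length $O(\min\{p,\log(1/\epsilon)\})$ brings the marginal of $X_1$ within $\epsilon$ of its target from every starting state.*

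## 6 Discussion

Dobrushin variation adds the magnitudes of errors and therefore favors deterministic scans. In frustrated models the errors can have opposite signs, and a scan with dependent indices can use this to remove them.

Three questions remain open. Our proof of Theorem 4(b) obtains the mixing weights from a linear program of exponential size, and we do not know whether such a scan can be drawn in polynomial time. We do not know whether frustrated two-dimensional lattices have exact scans of linear length. Finally, our total variation lower bound for all product scans is proved for disjoint triangles, and it would be interesting to decide whether it holds on the connected chain.

## A Proofs

### A.1 Proof of Theorem 2

**Part (a).** On one triangle, $P_ix_i=-c(x_j+x_k)$ for $\{i,j,k\}=\{1,2,3\}$. Let $S=P_1P_2P_3$ and $r=\mathbb E[X_iX_j]$. The operator $S$ maps every mean-zero function into the span of $x_2$, $x_3$ and $x_2x_3-r$. Direct calculation gives
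$$Sx_2=c^2x_2+(c^2-c)x_3,\qquad Sx_3=(c^2-c^3)x_2+(2c^2-c^3)x_3,$$
$$S(x_2x_3-r)=-c^3(x_2x_3-r).$$
On this span, $S$ has characteristic polynomial $(z+c^3)(z^2-bz+c^3)$. Multiplying it by $z(z+b)$ gives (1). Hence $g(S)$ annihilates all mean-zero functions, and $g(S)/g(1)=\Pi$. The coefficients of $g$ are nonnegative because $b^2\le9c^4\le c^3$. Its degree is five, which proves (a).

**Part (b).** Fix a product scan and one triangle, and let $\mu\in\mathbb R^3$ be the vector of its spin means. Suppose a step selects its vertices with probabilities $q_1,q_2,q_3$, whose sum is $|q|\le1$. Since the index is independent of the past, the step replaces $\mu$ by $D\mu$, where $D_{ii}=1-q_i$ and $D_{ij}=-cq_i$. For $\{i,j,k\}=\{1,2,3\}$,
$$(\operatorname{adj}D)_{jj}=(1-q_i)(1-q_k)-c^2q_iq_k\ge0,$$
$$(\operatorname{adj}D)_{ij}=cq_i(1-q_k)+c^2q_iq_k\ge0.$$
By convexity of $s\mapsto c^s$, the sum of column $j$ satisfies
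$$(1-(1-c)q_i)(1-(1-c)q_k)\ge c^{q_i+q_k}\ge c^{|q|}.$$

Let $M$ be the product of these matrices over all steps, and let $\ell$ be the expected number of updates in the triangle. The adjugate of a product is the product of the adjugates in reverse order, so every column of $\operatorname{adj}M$ sums to at least $c^\ell$. Each of its entries is, up to sign, a $2\times2$ minor of $M$. Therefore $6\max_{ij}M_{ij}^2\ge c^\ell$. Starting the triangle at the sign pattern of a row containing the largest entry gives one spin a final mean of at least $c^{\ell/2}/\sqrt6$.

Make this choice in each of the $n=p/3$ triangles, and let $Y$ be the sum of the selected spins. Put $k=T/n$ and $\delta=c^{k/2}/\sqrt6$. By Jensen's inequality, the final mean of $Y$ is at least $n\delta$. Some spin therefore has mean at least $\delta$, so $\epsilon\ge\delta/2$, that is,
$$c^k\le24\epsilon^2.\tag{2}$$

Given the word, the triangles are independent, so $\operatorname{Var}(Y\mid w)\le n$. Changing one index affects at most two triangles and changes $\mathbb E[Y\mid w]$ by at most $4$. The Efron–Stein inequality then gives $\operatorname{Var}Y\le n+4T$. Under $\pi$, $Y$ has mean zero and variance $n$. Chebyshev's inequality at the threshold $n\delta/2$ yields
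$$\tfrac12\ge\epsilon\ge1-\frac{8n+16T}{n^2\delta^2}.$$
Thus $c^k\le(96+192k)/n$, which forces $k=\Omega(\log n)$. Together with (2), this proves (b). ∎

### A.2 A criterion for exactness

In this subsection, $\pi$ is any positive distribution on $\{-1,1\}^p$ with $p\ge2$. Let $G$ be a graph whose induced subgraph $G_j$ on $\{j+1,\dots,p\}$ is connected for every $0\le j\le p-2$. We assume two conditions, for some $\kappa\in(0,1]$.

**(S)** For $0\le j\le p-2$, every edge $vz$ of $G_j$ and every value $\tau$ of $X_{[j]}$, we have $|\operatorname{Cov}(X_v,X_z\mid\tau)|\ge\kappa$.

**(M)** For $1\le j\le p-2$, there are distinct $v_j,z_j>j$ such that, for every value $\tau$ of $X_{[j-1]}$:

- each value of $(X_j,X_{v_j})$ has conditional probability at least $\kappa$;
- the coefficient of $x_jx_{v_j}$ in the multilinear expansion of $\mathbb E[X_{z_j}\mid\tau,x_j,x_{v_j}]$ has modulus at least $\kappa$.

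Put $\gamma=\kappa^2/30$.

**Lemma 7 (Sliding and merging).**

*(i) If $f$ depends only on $X_{[j]\cup\{v\}}$ and $vz$ is an edge of $G_j$, then $\|E_{[j]\cup\{z\}}f\|\ge\gamma\|f\|$.*

*(ii) If $f$ depends only on $X_{[j]\cup\{v_j\}}$, then $\|E_{[j-1]\cup\{y\}}f\|\ge\gamma\|f\|$ for some $y\in\{j,v_j,z_j\}$.*

**Proof** (i) Given $X_{[j]}$, the projection preserves the mean of $f$. It multiplies the norm of the centered part by the modulus of the conditional correlation of $X_v$ and $X_z$, which is at least $\kappa$.

(ii) Condition on $X_{[j-1]}=\tau$, and write $v=v_j$ and $z=z_j$. Let $e$ be the largest of the three conditional norms $\|E_{[j-1]\cup\{y\}}f\|_\tau$. The conditional inner product of $f$ with each of $1,x_j,x_v,x_z$ has modulus at most $e$.

In the last of these we may replace $x_z$ by $\mathbb E[X_z\mid\tau,x_j,x_v]$, whose coefficients have modulus at most one. Hence $|\langle f,x_jx_v\rangle_\tau|\le4e/\kappa$.

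Each of the four multilinear coefficients of $f$ has modulus at most $\kappa^{-1/2}\|f\|_\tau$. Expanding one factor of $\langle f,f\rangle_\tau$ gives $\|f\|_\tau\le16\kappa^{-3/2}e$. Now square, bound $e^2$ by the sum of the three squared norms, and average over $\tau$. The claim follows because $16\sqrt3<30$. ∎

Fix a variable $i$. A *descent* is a sequence of sets of the form $[j]\cup\{y\}$ with $y>j$, constructed as follows. It starts at $[p-2]\cup\{p-1\}$. While $j\ge1$, it slides $y$ to $v_j$ along a fixed shortest path in $G_j$, and then makes one of the three merges in Lemma 7(ii). When $j=0$, it slides $y$ to $i$ along a fixed shortest path. Let $L$ be the largest number of moves in a descent.

For $S\ne[p]$, let $K_S$ be the update of a uniformly random variable outside $S$. It is positive semidefinite, and its fixed functions are exactly the functions of $X_S$. Thus
$$\lambda=\max_{S\ne[p]}\|K_S-E_S\|<1,\qquad \|K_S^t-E_S\|\le\lambda^t.$$

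**Lemma 8 (Exactness criterion).** *Assume (S) and (M), and let $u$ be $x_i$ standardized to mean zero and norm one.*

*(i) If a mixed scan $W$ satisfies $\langle u,Wu\rangle<0$, then an exact mixed scan exists.*

*(ii) If the covariances along a cycle of $G$ through $i$ have a negative product, then there is an exact mixed scan of length $C_\kappa(L+p)/(1-\lambda)$, where $C_\kappa$ depends only on $\kappa$.*

**Proof** *Step 1: implementing one move.* Call a mean-zero function $f$ *concentrated on $S$* if $\|f-E_Sf\|\le\frac\gamma2\|E_Sf\|$. Choose an integer $t=O_\kappa(1/(1-\lambda))$ with $\lambda^t\le\gamma^2/8$.

Suppose that $f$ is concentrated on $S$ and $\|E_{S'}E_Sf\|\ge\gamma\|E_Sf\|$. Set $f'=K_{S'}^tf$. Since $E_{S'}f'=E_{S'}f$,
$$\|E_{S'}f'-E_{S'}E_Sf\|\le\tfrac12\|E_{S'}E_Sf\|,\qquad \|E_{S'}f'\|\ge\tfrac\gamma2\|E_Sf\|.\tag{3}$$
Moreover, $f'$ is concentrated on $S'$, because
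$$\|f'-E_{S'}f'\|\le\tfrac{\gamma^2}8\|f\|\le\tfrac{\gamma^2}4\|E_Sf\|\le\tfrac\gamma2\|E_{S'}f'\|.$$

*Step 2: transporting a function to $u$.* Let $H$ be the space of mean-zero functions of $X_{[p-1]}$. Replacing each move to a set $S'$ by $K_{S'}^t$ turns the descents into a finite family $\mathcal D$ of mixed scans of length $Lt$. Given $f\in H$, choose each merge by applying Lemma 7 to the projection of the current function onto the current set. By Step 1, some $D\in\mathcal D$ satisfies
$$|\langle u,Df\rangle|\ge\sigma\|f\|,\qquad\sigma=(\gamma/2)^L.\tag{4}$$

*Step 3: cancelling.* Write $\langle u,Wu\rangle=-\nu$, where $0<\nu\le1$. Choose $t'$ with $\delta=\lambda^{t'}<\nu\sigma^22^{-p-1}$, and let $R=K_{\{i\}}^{t'}$. On mean-zero functions, $R$ is within $\delta$ of the rank-one projection $uu^*$.

For $D,D'\in\mathcal D$, put $a=P_pD^*u$ and $a'=P_pD'^*u$. Both lie in $H$. Consider the mixed scans
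$$P_pD^*RD'P_p\qquad\text{and}\qquad P_pD^*RWRD'P_p.\tag{5}$$
Their restrictions to $H$ are within $2\delta$, in operator norm, of $aa'^*$ and $-\nu aa'^*$ respectively.

Suppose that zero is outside the convex hull of these finitely many restrictions. Then some operator $Z$ on $H$ with $\|Z\|=1$ has $\operatorname{tr}(Z^*K)>0$ for every restriction $K$. Take a unit vector $f\in H$ with $\|Zf\|=1$. Applying (4) to $Zf$ gives $D$ with $|\langle a,Zf\rangle|\ge\sigma$, so $\|Z^*a\|\ge\sigma$. Applying (4) to $Z^*a$ gives $D'$ with
$$|\operatorname{tr}(Z^*aa'^*)|=|\langle a',Z^*a\rangle|\ge\sigma^2.$$
As $\dim H<2^p$, one of the two scans in (5) has $\operatorname{tr}(Z^*K)\le-\nu\sigma^2+2^{p+1}\delta<0$. This is a contradiction.

Some convex combination of the scans (5) therefore vanishes on $H$. Its rightmost factor $P_p$ projects all mean-zero functions onto $H$, so the combination equals $\Pi$. Its length is at most $2+2Lt+2t'$ plus the length of $W$. This proves (i).

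*Step 4: obtaining $W$ from a cycle.* Apply Step 1 to $u$, sliding once around the cycle with $j=0$. At each stage, the projected function is a multiple of a standardized spin. By (3), each move multiplies its coefficient by the correlation across the edge, times a factor in $[\frac12,\frac32]$. We obtain $W$ of length $pt$ with $\nu\ge(\gamma/2)^p$. We can then take $t'=O_\kappa((L+p)/(1-\lambda))$, which proves (ii). ∎

### A.3 Proofs of Theorems 3 and 4

We begin with three coupling lemmas.

**Lemma 9 (Ferromagnets have positive autocorrelations).** *If $G$ is connected, $p\ge2$ and all couplings are positive, then $r_i(w)>0$ for all $i$ and $w$.*

**Proof** Use the standard monotone coupling of Gibbs updates. Each update preserves the coordinatewise order and leaves the pair $(\mathbf 1,-\mathbf 1)$ unchanged with positive probability. Hence $f=P_wx_i$ is increasing, and $f(\mathbf 1)>f(-\mathbf 1)$.

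Take a monotone coupling of $\pi(\cdot\mid X_i=1)$ and $\pi(\cdot\mid X_i=-1)$, and update all the other vertices in breadth-first order from $i$. This preserves both laws and the order, and reaches $(\mathbf 1,-\mathbf 1)$ with positive probability. Thus $\mathbb E[f\mid X_i=1]>\mathbb E[f\mid X_i=-1]$. ∎

**Lemma 10 (Slow decay on a path).** *Fix a word $(i_1,\dots,i_T)$ and $a\in(0,1)$. Let nonnegative vectors $b_t$ satisfy $b_0=\mathbf 1$, $b_t(i)=b_{t-1}(i)$ for $i\ne i_t$, and $b_t(i_t)\ge a\,b_{t-1}(j)$ whenever $|j-i_t|=1$. Then*
$$\sum_ib_T(i)\ge\lfloor p/2\rfloor\,a^{T/\lfloor p/2\rfloor}.$$
*If $2\lceil\sqrt T\rceil\le p$, then also $b_T(1)\ge a^{3\sqrt T}$.*

**Proof** Follow a walker backward from time $T$. Whenever its current vertex is updated, move it to a path neighbor of our choice. If it starts at $i$ and makes $k$ moves, then $b_T(i)\ge a^k$.

A walker kept inside a pair $\{2k-1,2k\}$ makes at most as many moves as the pair has updates. Jensen's inequality gives the first bound.

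For the second, assume $T\ge1$. One of the first $\lceil\sqrt T\rceil$ pairs has at most $\sqrt T$ updates. Send the walker from vertex $1$ toward that pair, which takes at most $2\sqrt T$ moves, and keep it there. ∎

**Lemma 11 (Distant changes have little effect).** *Suppose that the influence matrix of an Ising model $\pi$ has row sums at most $1/2$, and that $\pi'$ has the same conditionals at all vertices outside $U$. Their samplers, run with the same word and starting state, can be coupled so that $\mathbb P(X_i\ne X_i')\le2^{-\operatorname{dist}(i,U)}$ at all times.*

**Proof** Couple each update optimally. The bound holds initially and is trivial on $U$. After an update of $i\notin U$, the disagreement probability at $i$ is at most $\sum_jC_{ij}\mathbb P(X_j\ne X_j')\le\frac12\cdot2^{1-\operatorname{dist}(i,U)}$. ∎

**Proof of Theorem 4** Throughout, take $A\beta\le1/2$, so that the influence row sums are at most $1/2$.

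*Part (a).* In an unfrustrated model, reversing the signs of suitable variables makes all couplings positive. Lemma 9 then shows that $r_i(w)$ cannot average to zero.

*Part (b).* Number the vertices in depth-first postorder of a spanning tree. Each set $\{j+1,\dots,p\}$ then spans a subtree. For $j\le p-2$, let $z_j$ be the parent of $j$, and let $v_j>j$ be a tree neighbor of $z_j$.

Before the merge at $j$, a descent slides at most $4+\operatorname{dist}_{\rm tree}(j,j+1)$ times. These tree distances sum to at most $2p$. Counting the merges and the final slides gives $L\le8p$.

To check (S) and (M), fix the values $\tau$ of any set of variables, and let $U$ consist of two or three other vertices. The conditional law of $X_U$ is proportional to
$$\exp\Big(\sum_{y\in U}\theta_yx_y+\sum_{\{y,y'\}\subseteq U}\theta_{yy'}x_yx_{y'}+F(x_U)\Big),\qquad F(s)=\log\mathbb E'\exp\sum_{y\in U}s_yY_y.$$
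Here $Y_y=\sum_{k\notin U}\theta_{yk}X_k$, couplings of non-edges are zero, and $\mathbb E'$ refers to the conditioned model with $U$ deleted. We have $|Y_y|\le A\beta$. The derivatives of $F$ of order $k\le3$ are joint cumulants of the $Y_y$ under a tilted law, so they are $O_A(\beta^k)$.

If $U=\{v,z\}$ is an edge, this law is a two-spin Ising model with coupling $J=\theta_{vz}+O_A(\beta^2)$. Its four probabilities $p_{\pm\pm}$ are bounded below in terms of $A$, and
$$\operatorname{Cov}(X_v,X_z\mid\tau)=4p_{+-}p_{-+}(e^{4J}-1).\tag{6}$$
For small $\beta$, this gives (S) and shows that the covariance has the sign of $\theta_{vz}$.

If $U=\{j,v,z\}$ with $v=v_j$ and $z=z_j$, then $\mathbb E[X_z\mid\tau,x_j,x_v]=\tanh\Phi(x_j,x_v)$, where
$$\Phi(s,t)=\theta_z+\theta_{zj}s+\theta_{zv}t+\tfrac12\int_{-1}^1\partial_3F(s,t,r)\,dr.$$
Uniformly on $[-1,1]^2$,
$$\partial_s\partial_t\tanh\Phi=\tanh''(\theta_z)\,\theta_{zj}\theta_{zv}+O_A(\beta^3).$$
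The coefficient in (M) is the average of this expression over the square. Since $1/A\le|\theta_z|\le A$, its modulus is $\Omega_A(\beta^2)$ for small $\beta$. The probabilities in (M) are bounded below because all local fields are bounded. Hence (S) and (M) hold with $\kappa=\kappa(A,\beta)>0$.

Given $X_S$, the Dobrushin variation of $t$ uniform updates outside $S$, with $d=\mathbf 1$, is at most $p(1-1/(2p))^t$. By [MM17, Thm. 8], the error decays at least at this rate. This bounds the nontrivial eigenvalues of $K_S$, so $\lambda\le1-1/(2p)$. Lemma 8(ii), with $i$ on a frustrated cycle, now gives length $O(p^2)$.

*Part (c).* Take the path on $[p]$ together with the edge $\{p-2,p\}$. Set all fields to $1$ and all couplings to $\beta$, except that $\theta_{p-1,p}=-\beta$. Let $\pi'$ be the ferromagnet obtained by changing this coupling to $\beta$.

Fix a word of length at most $T$, and run the monotone coupling for $\pi'$ from $(\mathbf 1,-\mathbf 1)$. A disagreeing neighbor makes an update disagree with probability at least some $a=a(\beta)>0$. The disagreement probabilities therefore satisfy the hypotheses of Lemma 10. Applying Lemma 11 with $U=\{p-1,p\}$, we find that under $\pi$
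$$P_wx_1(\mathbf 1)-P_wx_1(-\mathbf 1)\ge2a^{3\sqrt T}-4\cdot2^{-(p-2)}$$
whenever $2\lceil\sqrt T\rceil\le p$. If $p$ is large and $T$ is at most a small constant times $p^2$, this is positive for every such word. No mixture of these words is exact. ∎

**Proof of Theorem 3** Each $r_i(w)$ is a real-analytic function of the parameters. By Lemma 9 it is not identically zero. There are countably many words, so almost every parameter choice has $r_i(w)\ne0$ for all $i$ and $w$. This proves (a). It also proves necessity in (b), since nonzero numbers that average to zero include a negative one.

For sufficiency, number the vertices as in the proof of Theorem 4(b). The covariances in (S) and the coefficients in (M) are finitely many real-analytic functions. That proof, with $A=\max\{3,p\}$, shows that none is identically zero. For almost every parameter choice, (S) and (M) therefore hold with some $\kappa>0$. Apply Lemma 8(i) with $W=P_w$. ∎

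### A.4 Proof of Theorem 5: Exact scans for the triangle chain

We first show that slight over-relaxation suffices to sample an Ising path exactly.

**Lemma 12 (Finite termination on a path).** *Let $s_0,\dots,s_N$ be a zero-field Ising path with $0<\rho_i=\mathbb E[s_is_{i+1}]\le\rho<1$, and let $Q_i=I-P_i$. Then $\Pi$ is a product of $O(N+1)$ operators $I-\omega Q_i$, each with $0\le\omega\le(1+\rho^2)/(1-\rho^2)$.*

**Proof** *Step 1: linear functions.* Put $\rho_{-1}=\rho_N=0$. The covariance matrix $\Sigma$ has a tridiagonal inverse $\Lambda$, with
$$\Lambda_{i,i+1}=-\frac{\rho_i}{1-\rho_i^2},\qquad 1\le\Lambda_{ii}=\frac1{1-\rho_{i-1}^2}+\frac1{1-\rho_i^2}-1\le\frac{1+\rho^2}{1-\rho^2}.$$
Let $y_i=\sum_k\Lambda_{ik}s_k$, so that $\langle y_i,s_k\rangle=\delta_{ik}$ and $\langle y_i,y_k\rangle=\Lambda_{ik}$.

The function $P_is_i$ is an odd function of at most two spins, and hence is linear. For $\xi\in[0,1]$, the permitted operator $R_i(\xi)=I-\xi\Lambda_{ii}Q_i$ therefore acts on linear functions by
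$$R_i(\xi)f=f-\xi\langle f,y_i\rangle y_i.$$
Let $O$ be the product of the Gibbs updates at the odd sites. It projects linear functions orthogonally onto the span $V$ of the even spins.

Set $\xi_i=1$ for even $i$ and $\xi_i=(1-\rho_{i-1}^2)(1-\rho_i^2)$ for odd $i$. Define
$$F=O\,R_N(\xi_N)\cdots R_0(\xi_0),\qquad F'=O\,R_0(\xi_0)\cdots R_N(\xi_N).$$
These operators are adjoint to each other on $V$.

For even $j$, the relaxations in $F$ subtract $\sum_{i\ge j}\alpha_iy_i$ from $s_j$, where $\alpha_j=1$ and $\alpha_{i+1}=-\xi_{i+1}\Lambda_{i,i+1}\alpha_i$. Our choice of $\xi$ gives $\alpha_{i+2}=\rho_i\rho_{i+1}\alpha_i$ for even $i\ge j$. Thus $\alpha_i=\Sigma_{ij}$ at those sites. For all even $i$ and $j$, it follows that
$$\langle Fs_j,s_i\rangle=\begin{cases}\Sigma_{ij},&i<j,\\0,&i\ge j.\end{cases}\tag{7}$$
These inner products determine $Fs_j\in V$. They give $Fs_0=0$ and, for even $j\ge2$ with $r=\Sigma_{j-2,j}$,
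$$Fs_j=\frac r{1-r^2}(s_{j-2}-rs_j).$$
Combining this with (7) shows that the $Fs_j$ are pairwise orthogonal. Hence $\langle s_k,F'Fs_j\rangle=0$ for distinct even $j$ and $k$.

For $h\in\{0,2\}$, let $V_h$ be the span of the $s_j$ with $j\equiv h\pmod4$. The functions $y_j'=Oy_j$, for even $j$, form the basis of $V$ dual to the even spins. They have norm at least one. They are orthogonal when their indices differ by at least four, because the even spins also form an Ising path. Consequently
$$T_h=O\prod_{j\equiv h+2\ (\mathrm{mod}\ 4)}R_j\big(\|y_j'\|^{-2}\big)$$
acts on $V$ as the orthogonal projection onto $V_h$. Since $F'FV_0\perp V_2$, the operator
$$K=T_2F'FT_0O$$
annihilates every $s_k$. It has $O(N+1)$ factors.

*Step 2: all functions.* Write $s_J=\prod_{j\in J}s_j$ and $\varepsilon_j(J)=(-1)^{|\{k\in J:k<j\}|}$. Define linear operators by
$$\partial_js_J=\mathbb I[j\in J]\,\varepsilon_j(J)\,s_{J\setminus\{j\}},\qquad \partial_j^\dagger s_J=\mathbb I[j\notin J]\,\varepsilon_j(J)\,s_{J\cup\{j\}}.$$
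They satisfy $\partial_j\partial_k+\partial_k\partial_j=0$ and $\partial_j\partial_k^\dagger+\partial_k^\dagger\partial_j=\delta_{jk}I$.

Write $P_is_i=a_is_{i-1}+a_i's_{i+1}$, omitting missing neighbors. Checking on monomials gives $Q_i=\phi_i\partial_i$, where
$$\phi_i=\partial_i^\dagger-a_i(\partial_{i-1}^\dagger-\partial_{i-1})-a_i'(\partial_{i+1}^\dagger+\partial_{i+1}).$$
The operator $\partial_j\phi_i+\phi_i\partial_j$ is a scalar $m_{ij}$. It follows that $\partial_jQ_i=Q_i\partial_j+m_{ij}\partial_i$ and $Q_i\partial_i=0$. Therefore
$$\partial_j(I-\omega Q_i)=(I-\omega Q_i)(\partial_j-\omega m_{ij}\partial_i).$$

Iterating over the factors of $K$ gives scalars $M_{jk}$ with $\partial_jK=K\sum_kM_{jk}\partial_k$. Apply this identity to $s_k$. Since $K1=1$ and $Ks_k=0$, we obtain $M_{jk}=0$. Thus $\partial_jKf=0$ for all $j$ and $f$, so $Kf$ is constant. Every factor preserves means, and hence $K=\Pi$. ∎

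**Proof of Theorem 5** Call the vertices $3k+1$ *joints*.

*Step 1: edge covariances.* Condition on any set of spins, and consider an edge with neither endpoint conditioned. If it is a bridge, its two-spin marginal has coupling $-\beta$. If it lies in a triangle, the rest of the graph contributes only fields to that triangle. If the third vertex is conditioned, the coupling is again $-\beta$. Otherwise, summing out the third vertex, with field $h$, gives the coupling
$$-\beta+\tfrac14\log\frac{\cosh(h+2\beta)\cosh(h-2\beta)}{\cosh^2h}\le-\beta+\tfrac12\log\cosh2\beta<0.$$
By (6), every such conditional covariance is at most $-\kappa_0$, for some $\kappa_0=\kappa_0(\beta)>0$.

Without conditioning, spin-flip symmetry makes correlations multiply across cut vertices. The joints therefore form a zero-field Ising path, with consecutive correlation $\varrho=\varrho(\beta)\in(0,1)$.

*Step 2: exact block updates.* Fix the spins at joints $\ell$ and $r\ge\ell+6$. We apply Lemma 8 to the block $\{\ell+1,\dots,r-1\}$, in increasing order. Step 1 gives (S) and a triangle whose covariances have a negative product.

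For (M), note that the coefficient of $xy$ in $\tanh(h+Jx+J'y)$ is nonzero whenever $hJJ'\ne0$. This follows from the identity
$$\tanh(h+s)+\tanh(h-s)=\frac{2\sinh2h}{\cosh2h+\cosh2s}.$$
For $\ell<j\le r-3$, choose $v=v_j$ and $z=z_j$ as follows.

| $j\bmod3$ | $v$ | $z$ | $\mathbb E[X_z\mid\tau,x_j,x_v]$ |
|---|---|---|---|
| $2$ | $j+2$ | $j+1$ | $\tanh(-\beta x_{j-1}-\beta x_j-\beta x_v)$ |
| $1$ | $j+1$ | $j+2$ | $\tanh(h-\beta x_j-\beta x_v)$ |
| $0$ | $j+2$ | $j+3$ | $\tanh(h+Jx_j+(J-\beta)x_v)$ |

Here $h$ is the field transmitted to $z$ from the fixed spin at $r$. It is nonzero because the correlations across the intervening bridges and triangles are nonzero. The constant $J=\frac14\log(\cosh3\beta/\cosh\beta)\in(0,\beta)$ comes from summing out vertex $j+1$. So (M) holds with some $\kappa>0$.

Lemma 8 gives an exact scan of the block for each of its four boundary conditions. Concatenate these four scans. Under any boundary condition, one factor is exact and the others preserve the conditional law. The concatenation therefore resamples the block exactly.

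*Step 3: over-relaxation.* Let $m\ge2$ be an integer to be chosen below, and suppose $n\ge m$. Select joints, called *anchors*, that include $1$ and $p$ and have between $m$ and $2m$ triangles between consecutive ones.

Fix an anchor $s$, and condition on the values $\tau$ of its one or two neighboring anchors. The set consisting of $s$ and its adjacent blocks contains a closed walk from $s$ of length three or five. Project successively onto the single spins along this walk, conditionally on $\tau$. This multiplies the conditionally standardized spin at $s$ by the product of the correlations, which is at most $-\kappa_0^5$.

Approximate each projection by sufficiently many random updates. We obtain a mixed scan $W$ on this set under which the conditional autocorrelation of $X_s$ satisfies $\zeta(\tau)\le-\kappa_0^5/2$ for every $\tau$.

Let $\mathcal E$ resample the adjacent blocks exactly, as in Step 2. Let $\tilde P$ be the Gibbs update of $s$ for the marginal law of the anchors, and let $\tilde Q=I-\tilde P$. On functions of the anchors,
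$$U=\mathcal EW=\tilde P+\zeta(\tau)\tilde Q.$$
By spin-flip symmetry, $\zeta$ takes at most two values, $-x$ and $-y$, with $x,y\in[\kappa_0^5/2,1]$. The following mixture removes the dependence on $\tau$:
$$\frac{U^2+(x+y)U}{1+x+y}=\tilde P-\frac{xy}{1+x+y}\,\tilde Q.$$
Mixing it with the empty word implements $I-\omega\tilde Q$ for every $0\le\omega\le1+\eta$, where $\eta=\kappa_0^{10}/12$. The number $\eta$ does not depend on $m$.

*Step 4: assembling the scan.* Choose $m$ so that $(1+\varrho^{2m})/(1-\varrho^{2m})\le1+\eta$, and set $n_0=m$. Only finitely many block shapes occur, so the scans in Steps 2 and 3 have lengths bounded in terms of $\beta$.

The anchors form a zero-field Ising path with consecutive correlations in $(0,\varrho^m]$. Lemma 12 gives a mixed scan $K$ of length $O_\beta(p)$ that maps every function of the anchors to its mean. Let $\mathcal E_{\rm all}$ resample all the blocks exactly. It maps each function to a function of the anchors with the same mean. Hence $K\mathcal E_{\rm all}=\Pi$, and this scan has length $O_\beta(p)$.

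*Step 5: deterministic scans.* For each $n$ and $w$, the number $r_1(w)$ is an analytic function of $\beta\in\mathbb R$. By Lemma 9 it is positive for $\beta<0$, so it has at most countably many zeros. Outside the union of these countably many zero sets, no word is exact. ∎

### A.5 Proof of Proposition 6

*Part (a).* Every edge of the triangle chain has influence at least some $a=a(\beta)>0$ in both directions. For any word, the vectors $b_t=B(e_{i_t})\cdots B(e_{i_1})\mathbf 1$ satisfy the hypotheses of Lemma 10. Its two bounds decrease with $T$, so they remain valid after averaging over words of length at most $T$. Solving them for $T$ gives the claim.

*Part (b).* Put $n'=\max\{n_0,\lceil\frac12\log_2(1/\epsilon)\rceil\}$. If $n'\ge n$, use Theorem 5. Otherwise, run on the full model the exact scan designed for the chain with $n'$ triangles.

Let $\pi'$ be that shorter chain, extended by independent uniform spins. The scan gives $X_1$ an exactly uniform law under the dynamics of $\pi'$, and $X_1$ is also uniform under $\pi$. The two models have the same conditionals outside $U=\{3n'+1,\dots,p\}$, and the influence row sums are at most $3\beta\le1/2$. Since $\operatorname{dist}(1,U)=2n'$, Lemma 11 bounds the marginal error by $2^{-2n'}\le\epsilon$. ∎
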